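# How Long Can Two Logical Hidden Markov Models Agree?

Claude

*Autonomous unpublished manuscript*

## Abstract

Logical hidden Markov models (LOHMMs) use unification for three purposes: to compare terms, to take them apart, and to share them among states and observations. With functors, either of the first two makes it undecidable whether two models define the same distribution.

This paper asks what sharing does on its own, and answers the question for unary functors. Equivalence is then decidable and Ackermann-complete. The worst-case length up to which two different models of arity $k$ agree lies at level $k\pm O(1)$ of the fast-growing hierarchy. If the models never inspect their arguments, this length also has a bound that is independent of the domains and selection distributions.

## 1. Introduction

Two hidden Markov models (HMMs) with $d$ states in total define the same distribution as soon as they agree on all sequences of length at most $d$ (Schützenberger, 1961; Tzeng, 1992). Thanks to this fact, one can test whether two HMMs are equivalent and whether the parameters of an HMM are identifiable.

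Kersting, De Raedt, and Raiko (2006) replaced the states and symbols of an HMM by logical atoms. Their LOHMMs have finitely many parameters but, once functors are present, infinitely many states, so the classical bound says nothing about them. In general no computable bound exists, because a LOHMM that inspects its terms can run a counter machine.

The use of unification that motivated LOHMMs, however, involves no inspection. In a model of UNIX sessions, a directory that occurs in one command is remembered and reappears in a later one. If directories are paths such as $\mathtt{src(doc(root))}$, the model may also extend a path, keep a copy as a bookmark, and print either copy. Terms are built and shared, but they never steer the hidden process. This suggests the following question.

> *If two LOHMMs only build and share terms, how long must one observe them to tell them apart?*

One might expect a small bound, since the hidden control is a finite Markov chain. We show that, for unary functors, the bound is computable but not primitive recursive. The reason is that an *observer* can compare terms even if the *model* cannot. When a model secretly chooses which of two arguments to emit, the choice becomes visible exactly when the arguments differ.

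Sections 2 and 3 fix notation and define the models. Section 4 gives the upper bounds, and Section 5 gives the lower bounds and the limits of decidability. Section 6 discusses earlier work. All proofs are in the appendices.

## 2. Logical Preliminaries

Alphabets are finite and typed. **All functors are unary.** A term is therefore of the form $w(t)$, where $w$ is a word of functors and $t$ is a constant or a variable. This covers numerals and paths. It also covers lists of constants, if $[\mathtt c|\cdot]$ is read as a functor. A variable is *flat* if its type contains only constants.

A LOHMM $M$ has finitely many *abstract transitions* $p:\mathtt H\xleftarrow{\mathtt O}\mathtt B$, whose head $\mathtt H$, output $\mathtt O$ and body $\mathtt B$ are atoms. A step from a ground state proceeds as follows.

1. The most specific body matching the state is determined. It is unique because the bodies are closed under greatest lower bounds.
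2. A transition with this body is chosen with its probability $p$.
3. Each variable of $\mathtt H$ or $\mathtt O$ that is not bound by the body is drawn independently from the *selection distribution* of the argument in which it first occurs.
4. The model emits the resulting instance of $\mathtt O$ and enters the resulting instance of $\mathtt H$.

The first state is drawn in the same way, by transitions from $\mathtt{start}$ that emit nothing. A terminated run emits $\mathtt{end}$ forever. As in Kersting et al. (2006), selection distributions range over finite sets of constants, except where Theorem 2 allows more.

We write $P_M(\mathtt O_1,\dots,\mathtt O_T)$ for the probability that the first $T$ observations are $\mathtt O_1,\dots,\mathtt O_T$. The *arity* of a model is the largest arity of its predicates. Its *size* is the number of symbols needed to write it down, including the selection domains, with each probability counted as one symbol.

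The *fast-growing functions* are
$$F_0(x)=x+1,\qquad F_{j+1}(x)=F_j^{\,x+1}(x),$$
where the exponent denotes iteration. They increase with $x$ and $j$. The function $F_2$ is exponential, and $F_3$ grows like a tower of exponentials. Every primitive recursive function is bounded, for $x\ge1$, by some $F_j$. The class *Ackermann* consists of the problems decidable in time $F_{p(n)}(p(n))$ for a primitive recursive $p$. Completeness refers to primitive recursive reductions (Schmitz, 2016).

## 3. Write-Only Logical Hidden Markov Models

**Definition 1.** A LOHMM is *test-free* if every body has the form $\mathtt q(\mathtt X_1,\dots,\mathtt X_r)$ with distinct variables.

Heads and outputs are unrestricted. They may repeat, permute, extend and drop the variables.

**Example 1.** The following model keeps a working directory $\mathtt D$ and a bookmark $\mathtt B$.
$$\begin{aligned}
0.5&:\ \mathtt{at(src(D),B)}\xleftarrow{\ \mathtt{cd}\ }\mathtt{at(D,B)}\\
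0.2&:\ \mathtt{at(D,D)}\xleftarrow{\ \mathtt{cd}\ }\mathtt{at(D,B)}\\
0.3&:\ \mathtt{at(B,B)}\xleftarrow{\ \mathtt{ls(D)}\ }\mathtt{at(D,B)}
\end{aligned}$$
It has infinitely many states. The observations do not reveal when the bookmark was set.

Some inspection is harmless, so we also consider a larger class.

**Definition 2.** A LOHMM is *write-only* if the following conditions hold for every transition with body $\mathtt q(t_1,\dots,t_r)$ and every non-flat variable $\mathtt X$ of that body.

1. $\mathtt X$ occurs in only one argument $t_i$.
2. Every argument of the head or output that contains $\mathtt X$ has the form $w(t_i)$.

A write-only model may look at the outermost symbols of its terms, compare constants, and use the most-specific-body rule. It may not compare two unbounded terms or strip a functor from one.

Every test-free LOHMM is write-only. So is every function-free LOHMM, including the UNIX models of Kersting et al. (2006). Their grammar encodings and mRNA models take terms apart and lie outside the class.

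## 4. Three Comparison Problems for LOHMMs

Two models are *equivalent* if $P_M=P_{M'}$. A *structure* is a model whose transition and selection probabilities are left open as parameters. We consider three problems.

**(1) Horizon.** Bound the length of a shortest sequence to which two inequivalent models assign different probabilities. We call this length their *horizon*.

**(2) Equivalence.** Decide whether two models with rational probabilities are equivalent.

**(3) Identifiability.** Decide whether distinct parameters of a given structure always yield inequivalent models.

Our main result concerns the **horizon**.

**Theorem 1 (Upper bound).** *There is a constant $\kappa$ such that any two inequivalent write-only LOHMMs of arity at most $k$ and total size $n$ have horizon at most $F_{k+\kappa}(n)$. The probabilities may be arbitrary real numbers.*

For HMMs, one observes that each further step of look-ahead imposes linear equations on the forward probabilities, and that only $d$ equations can be independent. For LOHMMs, the forward probabilities are functions of $k$ terms and form a space of infinite dimension.

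The proof in Appendices A and B embeds terms in a group and performs Gaussian elimination over its group rings. Each equation eliminates one unknown function. It also introduces new unknowns, because an observation can have two explanations when two arguments coincide. The new unknowns describe what happens on such coincidences, so they have fewer arguments. The elimination therefore terminates.

The size $n$ includes the domains of the selection distributions. For test-free models, the domains do not matter at all.

**Theorem 2 (Independence of the domain).** *There is a computable function $H$ such that any two inequivalent test-free LOHMMs of arity at most $k$, with $d$ state predicates in total, have horizon at most $H(d,k)$. This remains true if the selection distributions are arbitrary distributions over ground terms, possibly with infinite support.*

Theorem 2 thus covers the selection of compound terms by Markov chains, an extension proposed by Kersting et al. (2006). It also says something new in the function-free case. Grounding a test-free model over a domain $D$ gives a bound of order $d|D|^k$, whereas $H(d,k)$ does not grow with $D$.

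Theorem 1 reduces **equivalence** and **identifiability** to finitely many polynomial equations.

**Theorem 3 (Decision problems).** *Equivalence of write-only LOHMMs is Ackermann-complete. It is already hard for test-free models whose only terms are the numerals $\mathtt 0,\mathtt{s(0)},\dots$ Moreover, it is decidable whether a write-only structure is identifiable, and whether every distribution of one write-only structure is also a distribution of another.*

The last problem arises in structure search (Kersting & Raiko, 2005), where one would like to know whether a refinement of a model adds any distributions.

## 5. The Power of Sharing

We now show that the bound of Theorem 1 has the right order of growth, and that neither condition of Definition 2 can be dropped.

### 5.1 Comparisons Made by the Observer

**Example 2.** For $b\in\{0,1\}$, consider
$$\tfrac12:\ \mathtt r_b(\mathtt X,\mathtt Y)\xleftarrow{\mathtt{o(X)}}\mathtt q_b(\mathtt X,\mathtt Y)
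\qquad\text{and}\qquad
\tfrac12:\ \mathtt r_{1-b}(\mathtt X,\mathtt Y)\xleftarrow{\mathtt{o(Y)}}\mathtt q_b(\mathtt X,\mathtt Y).$$
Suppose that the observer knows $\mathtt X$ and $\mathtt Y$. If they differ, the output shows whether the hidden bit $b$ was flipped. If they coincide, the bit is replaced by a fair coin, and its old value is lost for good.

The bit therefore survives a run exactly when a series of disequalities holds. If counters are stored as differences of numerals, disequalities can guard decrements. This is enough to force very long runs.

**Theorem 4 (Lower bound).** *For all $k\ge4$ and $n\ge1$ there are two inequivalent test-free LOHMMs of arity $k$, with $O(k^2+n)$ transitions, whose horizon exceeds $F_{k-4}(n)$. They use one constant, one functor and no selection distribution, and they differ only in their initial predicate.*

At arity seven, two such models can already agree up to a length that is a tower of exponentials in their size.

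### 5.2 Comparisons Made by the Model

For completeness we record the following consequence of standard counter machine arguments.

**Theorem 5.** *Equivalence becomes undecidable if non-flat variables may be repeated in bodies, even for models that never strip a functor. It also becomes undecidable if functors may be stripped, even for models that never repeat a variable in a body.*

## 6. Related Work

The closest result is the theorem of Harju and Karhumäki (1991) on multitape automata. Two such automata with $d$ states in total have the same number of accepting runs on all inputs if they do so on inputs of length less than $d$. Worrell (2013) gave another proof, using Ore domains, and a randomized algorithm. A multitape automaton corresponds to a test-free LOHMM that extends each argument separately and emits the arguments once, at the end. Each transition then acts as multiplication by an element of one division ring. Copying an argument over another, or resetting it, is not such a multiplication. Theorems 1 and 2 extend decidability to these operations and to repeated output. Theorem 4 shows that no primitive recursive bound survives the extension.

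Other decidable models have different limitations. The weighted cost automata of Kiefer et al. (2012) have counters that do not influence the control, but they cannot copy them. Weighted register automata (Bojańczyk, Klin, & Moerman, 2021) copy and compare identifiers, but they have no functors. Copyful streaming string transducers (Filiot & Reynier, 2017) and analyses of Herbrand equalities (Müller-Olm, Rüthing, & Seidl, 2005; Schulze Frielinghaus, Petter, & Seidl, 2017) do copy unbounded values. They concern deterministic machines or properties of individual runs. For LOHMMs, the difficulty is that the probabilities of many hidden runs are added up.

The proofs borrow several ideas. Using an ordered group to avoid zero divisors is due to Harju and Karhumäki. The counting argument for common multiples goes back to Tamari (1957). The bound on descending sequences is a special case of the analysis of Figueira et al. (2011). The ordering of words in Appendix C is the one that Sam and Snowden (2017) use for categories of surjections.

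For the lower bound, Benedikt et al. (2017) proved Ackermann-hardness for polynomial automata using a product that vanishes after an illegal decrement. Example 2 obtains this effect from hidden coin flips. The long-running counter machine adapts Schnoebelen's (2010) method of computing a fast-growing function and then its inverse.

## 7. Conclusions

Sharing terms among states and observations leaves the comparison of LOHMMs decidable, but only at Ackermannian cost. The arity determines the level of the worst-case horizon up to an additive constant. For test-free models, the number of predicates and the arity alone bound the horizon.

The upper bounds are proved for unary functors only. We do not know whether equivalence remains decidable when a functor may combine two unbounded terms.

## Appendix A. Reduction to Linear Equations

### A.1 Removing the tests

**Lemma 1.** *A write-only LOHMM of size $n$ is equivalent to a test-free LOHMM of no larger arity that has $2^{\mathrm{poly}(n)}$ predicates and transitions and selects no variables.*

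*Proof.* Let $h$ exceed the number of functors in every argument of a body. The *top* of a ground term is the word of its first $h$ symbols, or of all its symbols if it has fewer. By condition 1 of Definition 2, the predicate of a state and the tops of its arguments determine which bodies match. Hence they determine which transitions apply. They also determine the values of the flat variables.

Introduce a predicate $\mathtt q_\tau$ for each predicate $\mathtt q$ and each tuple $\tau$ of tops, with body $\mathtt q_\tau(\mathtt Y_1,\dots,\mathtt Y_r)$. Create a transition for each applicable original transition and each choice of its selected variables, with the product of the corresponding probabilities. In its head and output, substitute the values of the flat and selected variables. By condition 2, each remaining non-ground argument is some $w(t_i)$; replace it by $w(\mathtt Y_i)$.

The top of $w(t)$ is determined by $w$ and the top of $t$, so the new head predicate is determined as well. Treat the transitions from $\mathtt{start}$ in the same way. ∎

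From now on, pad all predicates to arity exactly $k\ge 1$ with a dummy constant.

### A.2 Terms as group elements

Let $G$ be the group of maps $z\mapsto\alpha z+\beta$ with $\alpha,\beta\in\mathbb Q$ and $\alpha>0$, under composition. Order $G$ lexicographically by $(\alpha,\beta)$, and order $G^N$ lexicographically. These orders are invariant under multiplication on both sides. The group ring $\mathbb R[G^N]$ therefore has no zero divisors: in a product, the largest elements of the two supports contribute a term that cannot cancel.

Number the functors and constants from $0$ to $B-1$, where $B\ge2$. Identify symbol $j$ with the map $z\mapsto Bz+j$, and identify a word or ground term with the product of its symbols. This is injective, because $\alpha$ gives the length of the word and the base-$B$ digits of $\beta$ give its symbols. Applying a functor is now multiplication on the left.

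For a map $c:\{1,\dots,N\}\to\{0,\dots,a\}$, define a homomorphism
$$\Delta_c:G^a\to G^N,\qquad \Delta_c(x)=(x_{c(1)},\dots,x_{c(N)}),\qquad\text{where }x_0=1.$$
It extends linearly to the group rings. With the convention $e(0)=0$, we have $\Delta_c\Delta_e=\Delta_{e\circ c}$.

### A.3 The staircase

Let $M$ and $M'$ be test-free, with disjoint state predicates. Let $\mathtt O_1,\dots,\mathtt O_T$ be a shortest sequence on which they differ.

For $0\le j\le T$ and each state predicate $\mathtt q$, put
$$m^j_{\mathtt q}=\pm\sum_{x\in G^k}P\bigl(\mathtt O_1,\dots,\mathtt O_{T-j},\ \text{then state }\mathtt q(x)\bigr)\,x .$$
The probability is taken in the model that contains $\mathtt q$. The sign is $+$ for $M$ and $-$ for $M'$.

Consider a path of $i$ transitions starting from $\mathtt q(x)$, together with values for all variables selected along it. Its probability $p$ does not depend on $x$. Each of the $ki$ arguments it emits is ground or has the form $w(x_l)$. The emitted tuple is thus $g\,\Delta_c(x)$ for some $g$ and $c$ that do not depend on $x$.

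Sum over all $\mathtt q$ and all such paths whose output predicates are those of $\mathtt O_{T-i+1},\dots,\mathtt O_T$. This defines
$$E_i(m)=\sum p\;g\;\Delta_c(m_{\mathtt q}).\tag{1}$$

The coefficient of a tuple $y$ of terms in $E_i(m^j)$ is the value of $P_M-P_{M'}$ on one sequence: $\mathtt O_1,\dots,\mathtt O_{T-j}$ followed by the $i$ observations with these predicates and arguments $y$. All other coefficients are zero. This sequence has length $T-j+i$. By the choice of $T$,
$$E_i(m^j)=0\ \text{ for } i<j,\qquad E_j(m^j)\ne0.\tag{2}$$
We call a sequence of pairs $(E_i,m^i)$ satisfying (2) a *staircase*. It remains to bound its length.

## Appendix B. Proof of Theorem 1

### B.1 Forms

A *pattern of arity $a$* is a map $c:\{1,\dots,N\}\to\{0,\dots,a\}$ in which all of $1,\dots,a$ occur, with their first occurrences in increasing order. Compositions of patterns are patterns. For a pattern $c$, the map $\Delta_c$ is injective. With $c(0)=0$ and $y_0=1$, its image is the subgroup
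$$H_c=\{y\in G^N: y_r=y_s\text{ whenever }c(r)=c(s)\}.$$
Conversely, every subgroup defined by equations $y_r=y_s$ and $y_r=1$ is $H_c$ for some pattern $c$.

Consider finitely many *unknowns* $u$, each with an arity $a\le k$ and taking values $m_u\in\mathbb R[G^a]$. A *form* $E$ is a finite sum of terms
$$\lambda\, g\,\Delta_c(m_u),$$
where $\lambda\in\mathbb R\setminus\{0\}$, $g\in G^N$, and $c$ is a pattern with the arity of $u$. The number $N$ is fixed within a form, and the triples $(g,c,u)$ are distinct. Write $|E|$ for the number of terms.

Apply Lemma 1 to the two given models, and take the staircase of Appendix A.3. Its expressions (1) become forms if we use marginals as unknowns. For each $\mathtt q$ and each list of distinct argument positions, take the image of $m_{\mathtt q}$ under projection to these positions. In each term of (1), use the list of nonzero values of $c$ in order of first occurrence.

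We obtain a staircase of forms $E_0,\dots,E_T$ and a number $x=2^{\mathrm{poly}(n)}$, $x\ge2$, such that
$$\text{there are at most }x\text{ unknowns, and } |E_i|\le x^{i+1}.\tag{3}$$

### B.2 Common multiples

Below, a function is *elementary* if it is bounded by a tower of exponentials of fixed height.

**Lemma 2.** *Let $r_1,\dots,r_l,s_1,\dots,s_l\in\mathbb R[G^N]$, with all $s_i\neq0$, have their supports in a finite set $S$. Then there are $z\ne0$ and $z_1,\dots,z_l$ in $\mathbb R[G^N]$ with*
$$z\,r_i=z_i\,s_i\qquad(1\le i\le l).$$
*The sizes of their supports are bounded by an elementary function of $l+|S|$ that does not depend on $N$.*

*Proof.* Assume $l\ge1$ and put $\varepsilon=1/(3l)$. If $U$ is a finite subset of an abelian group and $1\in U$, then $|U^t|\le(t+1)^{|U|}$. Hence $|U^{t+1}|\le(1+\varepsilon)|U^t|$ for some $t$ that is polynomial in $|U|$ and $l$. Write $\Phi(U)$ for this set $U^t$.

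Each element of $G^N$ is uniquely a product $ba$ of a tuple $b$ of translations and a tuple $a$ of scalings. Both subgroups are abelian, and the translations form a normal subgroup.

Let $U$ consist of $1$ and the scaling parts of the elements of $S$. Let $V$ consist of $1$ and all $aba^{-1}$, where $a\in\Phi(U)$ and $b$ is the translation part of an element of $S$. The set $\Phi=\Phi(V)\Phi(U)$ has elementary size, and $\Phi S\subseteq\Phi(V)V\,\Phi(U)U$. Therefore
$$|\Phi S|\le(1+\varepsilon)^2|\Phi|<(1+1/l)|\Phi|.$$

Look for $z,z_1,\dots,z_l$ supported in $\Phi$. This gives at most $l|\Phi S|$ homogeneous linear equations in $(l+1)|\Phi|$ real variables, so a nonzero solution exists. If $z$ were zero, all $z_i$ would be zero, because there are no zero divisors. ∎

### B.3 Elimination

**Lemma 3.** *There is an increasing elementary function $h$ with the following property. Every staircase of forms $E_0,\dots,E_\ell$ yields a staircase of forms $E'_1,\dots,E'_\ell$ with*
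$$|E'_i|\le h(\max\{|E_0|,|E_i|\}).$$
*Its unknowns are obtained by removing one unknown and adding at most $|E_0|$ unknowns of strictly smaller arity.*

*Proof.* Since $E_0(m^0)\ne0$, the form $E_0$ has a term. Choose a term $\lambda g\Delta_c(m_u)$ whose unknown has maximal arity $a$. Restrict functions on $G^N$ to the coset $gH_c$ by setting
$$\rho(f)(y)=f(g\,\Delta_c(y)),\qquad y\in G^a.$$
We apply $\rho$ to each term $\lambda'g'\Delta_{c'}(m_{u'})$ of $E_0$.

*Case $c'=c$.* If $g'\notin gH_c$, the result is zero. Otherwise $g'=g\Delta_c(v)$ for a unique $v\in G^a$, and the result is $\lambda'v\,m_{u'}$. Different $g'$ give different $v$.

*Case $c'\ne c$.* The result is supported on the set $\{y:g\Delta_c(y)\in g'H_{c'}\}$. If this set is empty, the result is zero. Otherwise the set is a coset $vK$ of $K=\Delta_c^{-1}(H_{c'})$. The subgroup $K$ is defined by equations $y_r=y_s$ and $y_r=1$, so $K=H_e$ for a pattern $e$ of some arity $a'\le a$.

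We claim that $a'<a$. Otherwise $K=G^a$, so $H_c\subseteq H_{c'}$. Then the partition of $\{0,\dots,N\}$ into fibres of $c'$ refines the partition into fibres of $c$. By the maximality of $a$, it has no more blocks. The two partitions coincide, and hence $c'=c$, a contradiction.

The result is therefore $v\,\Delta_e(b)$, where $v$ and $e$ do not depend on $m$, and $b\in\mathbb R[G^{a'}]$ is determined by $m$. Introduce a new unknown of arity $a'$ with value $b$.

Let $\widehat m$ consist of these new values and the old values other than $m_u$. Collecting terms, we find that
$$E_0(m)=0\quad\Longrightarrow\quad s\,m_u=L(\widehat m).\tag{4}$$
Here $s\in\mathbb R[G^a]$, and $L$ is a form with values in $\mathbb R[G^a]$. Neither depends on $m$, and each has at most $|E_0|$ terms. Moreover $s\ne0$, because the chosen term contributes $\lambda\cdot1$ and no other term contributes to the coefficient of $1$.

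Now fix $i\ge1$ and write
$$E_i(m)=E^\circ(m)+\sum_{\gamma}r_\gamma\,\Delta_\gamma(m_u),$$
where $E^\circ$ does not involve $u$, and $\gamma$ ranges over the patterns with which $u$ occurs. Each $\Delta_\gamma$ is injective, so $\Delta_\gamma(s)\neq0$. Lemma 2 gives $z\ne0$ and $z_\gamma$ with $z\,r_\gamma=z_\gamma\Delta_\gamma(s)$ for all $\gamma$. Put
$$E'_i=z\,E^\circ+\sum_\gamma z_\gamma\,\Delta_\gamma(L).$$
This is a form in the new unknowns, and its size is elementary in $\max\{|E_0|,|E_i|\}$.

Since $\Delta_\gamma$ is a ring homomorphism, (4) gives $E'_i(\widehat m)=z\,E_i(m)$ whenever $E_0(m)=0$. In particular this holds for $m=m^j$ with $j\ge1$. As there are no zero divisors, $E'_i(\widehat{m}^j)$ vanishes exactly when $E_i(m^j)$ does. ∎

### B.4 Counting the steps

We may assume that $h(y)\ge y^2$. Apply Lemma 3 repeatedly, starting from (3).

After $t\le T$ applications, the form with index $i\ge t$ has at most $h^t(x^{i+1})$ terms. The next form to be eliminated thus has at most $h^t(x^{t+1})\le h^{2t}(x)$ terms. By induction on $t$, there are at most $h^{2t}(x)$ unknowns.

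Choose a constant $\eta$, independent of the models, with $h(h(y))\le F_\eta(y)$ for $y\ge2$ and $x\le F_\eta(n)$. Let $D_t\in\mathbb N^{k+1}$ list the numbers of unknowns of arity $k,k-1,\dots,0$ after $t$ applications. Then $D_0>D_1>\dots>D_T$ lexicographically, and the entries of $D_t$ are at most $F_\eta^t(x)$.

*Claim.* Let $D_0,\dots,D_{\ell-1}$ be strictly decreasing in $\mathbb N^j$, with the entries of $D_t$ at most $F_\eta^t(x)$. Then $F_\eta^\ell(x)\le F_{\eta+j}(x)$.

For $j=0$ we have $\ell\le1$, and the claim is clear. In $\mathbb N^{j+1}$, the first coordinate divides the sequence into at most $x+1$ consecutive blocks on which it is constant. For a block that starts at index $t$ and has length $\ell'$, the induction hypothesis gives
$$F_\eta^{t+\ell'}(x)\le F_{\eta+j}\bigl(F_\eta^t(x)\bigr).$$
Combining the blocks yields $F_\eta^\ell(x)\le F_{\eta+j}^{\,x+1}(x)=F_{\eta+j+1}(x)$. This proves the claim.

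Consequently
$$T\le F_\eta^{T+1}(x)\le F_{\eta+k+1}(x)\le F_{\eta+k+1}(F_\eta(n))\le F_{\eta+k+2}(n).\qquad ∎$$

## Appendix C. Proof of Theorem 2

We use the theorem of Malcev (1948) and Neumann (1949). If a group has a total order that is invariant on both sides, then the formal real linear combinations of its elements with well-ordered support form a division ring. Let $\mathbb D_N$ be this ring for $G^N$.

Apply Appendix A.3 directly to the two test-free models. The sums may now be infinite. They converge absolutely, and they are supported on tuples of words. Only finitely many words lie below any given word in the order of $G$, so the tuples of words form a well-ordered subset of $G^N$. Hence (1) and (2) hold in the rings $\mathbb D_N$.

For $1\le j\le T$, let $V_j$ be the left vector space over $\mathbb D_{kj}$ whose basis consists of the *symbols* $(\mathtt q,c)$ with $c\in\{0,\dots,k\}^{kj}$. Evaluate its elements at any $m^l$ by sending $(\mathtt q,c)$ to $\Delta_c(m^l_{\mathtt q})$. Define subspaces
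$$U_j=\{E\in V_j:E(m^l)=0\text{ for all }l\ge j\},\qquad U_j^+=\{E\in V_j:E(m^l)=0\text{ for all }l>j\}.$$
By (2), $E_j$ lies in $U_j^+$ but not in $U_j$.

Order the symbols lexicographically. The *leading symbol* of a nonzero vector is its largest symbol with a nonzero coefficient. By Gaussian elimination, the number of leading symbols occurring in a subspace equals its dimension. Thus some $L_j\in U_j^+$ has a leading symbol $(\mathtt q_j,c_j)$ that leads no element of $U_j$.

Write $c\preceq c'$ if $c'=c\circ\pi$ for a pattern $\pi$ that omits the value $0$ and whose arity is the length of $c$. We claim that
$$\text{there are no }i<j\text{ with }\mathtt q_i=\mathtt q_j\text{ and }c_i\preceq c_j.\tag{5}$$

Suppose otherwise, with $c_j=c_i\circ\pi$. The first occurrences in $\pi$ are increasing, so both $\Delta_\pi$ and $c\mapsto c\circ\pi$ strictly preserve lexicographic order. In particular, $\Delta_\pi$ embeds $\mathbb D_{ki}$ in $\mathbb D_{kj}$.

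Apply $\Delta_\pi$ to the coefficients of $L_i$, and replace each symbol $(\mathtt q,c)$ by $(\mathtt q,c\circ\pi)$. The resulting element of $V_j$ has value $\Delta_\pi(L_i(m^l))$ at $m^l$. This value is zero for $l>i$, so the element lies in $U_j$. Its leading symbol is $(\mathtt q_j,c_j)$, a contradiction.

Next, no infinite sequence of symbols satisfies (5). In each word $c$, mark the first occurrence of every letter. Higman's (1952) lemma states that every infinite sequence of words over a finite alphabet has a word that is a subsequence of a later one. We therefore find $i<j$ such that $\mathtt q_i=\mathtt q_j$, the words $c_i$ and $c_j$ use the same letters, and the marked $c_i$ is a subsequence of the marked $c_j$.

Let $\pi$ send each matched position of $c_j$ to its partner in $c_i$. Let it send every other position to the first occurrence of the same letter in $c_i$. All marked positions of $c_j$ are matched. Hence the first occurrence of each value of $\pi$ is at a matched position, and these positions are increasing. So $c_i\preceq c_j$.

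Finally, the finite sequences that satisfy (5) and have $|c_j|=kj$ form a finitely branching tree, which depends only on $d$ and $k$. It has no infinite branch, so it is finite by König's lemma. Its height $H(d,k)$ can be computed by exhaustive search, and $T\le H(d,k)$. ∎

## Appendix D. Proof of Theorem 4

### D.1 From counter machines to LOHMMs

A *machine* is a finite directed graph with an initial and a target location. It has $r$ counters over $\mathbb N$, initially zero. Each edge increments a counter, decrements it, resets it to zero, or copies another counter into it. A path is a *run* if it never decrements a counter that is zero. There are no zero tests. We may assume that the target has no outgoing edge and that every other location has one.

**Lemma 4.** *From a machine one can compute test-free LOHMMs $M_0$ and $M_1$ of arity $r+1$ that are equivalent if and only if no run reaches the target. If some run reaches it, their horizon exceeds the length of a shortest such run.*

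*Proof.* The states are $\ell_b(\mathtt X_0,\dots,\mathtt X_r)$, where $\ell$ is a location, $b$ is a bit, and the arguments are numerals. Counter $i$ is represented by the difference $\mathtt X_i-\mathtt X_0$. The model $M_b$ starts at the initial location with bit $b$ and all arguments $\mathtt 0$.

At a location other than the target, the model chooses an outgoing edge $e$ uniformly and follows it.

- To increment counter $i$, it replaces $\mathtt X_i$ by $\mathtt s(\mathtt X_i)$ and emits $e$.
- To reset counter $i$, or to copy counter $j$ into it, it replaces $\mathtt X_i$ by $\mathtt X_0$ or $\mathtt X_j$, respectively, and emits $e$.
- To decrement counter $i$, it applies $\mathtt s$ to all arguments except $\mathtt X_i$. With probability $\frac12$ it emits $e(\mathtt X_0)$ and keeps the bit. With probability $\frac12$ it emits $e(\mathtt X_i)$ and flips the bit.

At the target, the model emits its bit and terminates.

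The bit influences nothing but this last output. Hence $M_0$ and $M_1$ agree on all sequences in which no bit is emitted. Any other possible sequence specifies a path to the target, and the path determines all arguments.

If the path is a run, then $\mathtt X_i\ne\mathtt X_0$ at every decrement. The observations determine all flips, so the sequence has positive probability in exactly one of the models.

If the path is not a run, then $\mathtt X_i=\mathtt X_0$ at its first illegal decrement. Reversing the coin at that step preserves the probability of the hidden path and every observation except the final bit, which is complemented. Changing the initial bit has the same effect. So the two models give the sequence the same probability. ∎

### D.2 A machine with only long runs

Put $m=k-4$. Use the $m+3$ counters $a_0,\dots,a_m,x,t$, and define
$$V=F_m^{a_m}\bigl(\cdots F_1^{a_1}(F_0^{a_0}(x))\cdots\bigr).$$
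This quantity is monotone in every counter. The machine has five phases.

1. It sets $a_m=1$ and $x=n$ by increments.
2. It executes any sequence of the following blocks.
   - $(D_0)$ Decrement $a_0$ and increment $x$.
   - $(D_i)$, for $1\le i\le m$. Decrement $a_i$, reset $a_0,\dots,a_{i-1}$, copy $x$ into $a_{i-1}$, and increment $a_{i-1}$.
3. It resets $a_0,\dots,a_m$.
4. It executes any sequence of the following blocks.
   - $(U_0)$ Decrement $x$ and increment $a_0$.
   - $(U_i)$, for $1\le i\le m$. Reset $t$. Any number of times, decrement both $x$ and $a_{i-1}$ and increment $t$. Then decrement $a_{i-1}$, copy $t$ into $x$, reset $a_0,\dots,a_{i-1}$, and increment $a_i$.
5. It decrements $a_m$ once and $x$ exactly $n$ times, and enters the target.

The machine has $O(k^2+n)$ edges.

*The target is reachable.* In phase 2, always apply $D_i$ for the least $i$ with $a_i>0$. The tuple $(a_m,\dots,a_0)$ decreases lexicographically, so it reaches zero. In phase 4, undo these blocks in reverse order. The block $U_0$ undoes $D_0$, and $U_i$ with $x$ rounds of its loop undoes $D_i$. This restores $a_m=1$ and $x=n$, so phase 5 succeeds.

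*Every run to the target is long.* No block of phase 4 increases $V$. This is clear for $U_0$. In $U_i$, the new value $x'$ of $x$ satisfies $x'\le x$ and $x'+1\le a_{i-1}$, in terms of the values before the block. Thus
$$F_i(x')=F_{i-1}^{\,x'+1}(x')\le F_{i-1}^{\,a_{i-1}}(x),$$
and the assertion follows by monotonicity.

Phase 5 can succeed only if it starts with $V\ge F_m(n)$. So $V\ge F_m(n)$ already holds after phase 3, when $V=x$. Up to that point, $x$ has been changed only by increments. The run therefore has at least $F_m(n)$ steps.

Lemma 4 now gives the required models, of arity $m+4=k$. ∎

## Appendix E. Proofs of Theorems 3 and 5

**Proof of Theorem 3.** To decide equivalence, enumerate all hidden paths up to the length given by Theorem 1, and compare the resulting probabilities. The time is elementary in $F_{k+\kappa}(n)$ and the input length. Since $k\le n$, the problem is in Ackermann.

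Reachability of a location in machines with increments, decrements and resets is Ackermann-hard (Schnoebelen, 2010; Schmitz, 2016). The class is closed under complement, so Lemma 4 gives hardness of equivalence.

The bound of Theorem 1 does not depend on the probabilities. For two structures, only finitely many sequences up to that length can be emitted, and the probability of each is a computable polynomial in the parameters. Equivalence of two parameter settings is thus a computable finite system of polynomial equations. Identifiability and inclusion are then first-order sentences over the ordered field of reals, whose theory is decidable (Tarski, 1951). ∎

**Proof of Theorem 5.** Halting of two-counter machines with zero tests is undecidable (Minsky, 1967).

For the first assertion, extend Lemma 4 by zero tests. We may assume that each test edge is the only edge leaving its location. For a test of counter $i$, use two bodies. The more specific one has the same variable in positions $0$ and $i$, and follows the edge. The general one terminates without emitting the bit. No functor is stripped, and the proof of Lemma 4 goes through unchanged.

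For the second assertion, store the two counters as numerals. Simulate a deterministic machine using pairs of bodies such as $\ell(\mathtt 0,\mathtt Y)$ and $\ell(\mathtt{s(X)},\mathtt Y)$. Both models emit a dummy symbol at each step, and they emit different symbols on halting. They are equivalent exactly when the machine does not halt. ∎
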